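# Minimax estimation of a transition matrix from heterogeneous and corrupted sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition matrix is often estimated from many sample paths whose dynamics differ, and some of which are corrupted. We sharpen every term in the error bound of Leskelä and Dreveton for this problem, under weaker assumptions. The sampling error loses a logarithmic factor, and periodic chains are allowed. For paths of length $T$, a new estimator multiplies the mean heterogeneity in the bound by an explicit factor $w\le 1$, and the corruption level by $\sqrt{w/T}$. It can remain consistent when a fixed fraction of the paths is adversarial. We also prove minimax lower bounds, which match up to constants when heterogeneity is measured by a single radius. When mean and maximum heterogeneity are constrained separately, the risk has a phase transition. Away from the transition, the bounds match up to constants and an additive term of order $1/T$.

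**Keywords:** Markov chain, panel data, minimax rate, robust estimation, martingale

## 1 Introduction

Panel data on a finite state space are routinely summarised by one transition matrix, although the individual paths seldom follow the same dynamics. The usual estimator $\hat P$ pools all transition counts, and its asymptotic theory goes back to Anderson and Goodman (1957). For a single path, Wolfer and Kontorovich (2021) proved nearly matching upper and lower bounds on the sample complexity. Chan et al. (2021) and Huang and Li (2025) obtained guarantees for all irreducible chains.

For many heterogeneous paths, the strongest guarantee we know of is due to Leskelä and Dreveton (2026, Theorems 3.1 and 3.5). Consider $M$ independent chains of length $T$ on $d$ states, whose averaged stationary distribution has all entries at least $p$. Suppose that their transition matrices deviate from a target $P$ by $\Delta_1$ on average and by $\Delta_\infty$ at most, and that $\alpha M\le M$ arbitrary paths are added. Under a sample size condition, they show that with probability at least $1-\varepsilon$,

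$$
\|\hat P-P\|_\infty\lesssim \sqrt{\frac{d\log(4d/\varepsilon)}{pMT}}+\min\Big\{\frac{\Delta_1}{p},\Delta_\infty\Big\}+\frac{\alpha}{p}. \tag{1.1}
$$

The last two terms do not improve with $T$, and $1/p$ is at least $d$.

More is known when the paths are replaced by batches of $k$ independent draws. Corruption then costs only $\alpha/\sqrt k$ (Qiao and Valiant, 2018), and this rate can be approached efficiently (Jain and Orlitsky, 2020; Kamath et al., 2026). Chen et al. (2022) clip batch sizes to handle unequal batches. In work on privacy, Gupta et al. (2026) turn paths into such batches by keeping a fixed number of transitions from each state. This reduction needs every path to visit every state many times. In the model behind (1.1), most paths may miss a given state, and the number of visits depends on the very transitions being estimated.

In the full generality of that model, we replace (1.1) by

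$$
\sqrt{\frac{d+\log(1/\varepsilon)}{pMT}}+\min\Big\{\frac{w\Delta_1}{p},\Delta_\infty\Big\}+\frac{\alpha}{p}\sqrt{\frac wT}, \tag{1.2}
$$

where $w\in[p,1]$ is an explicit function of the model parameters. The bound holds for $\alpha$ up to the order $p/w$, beyond which estimation is impossible. For long, mildly heterogeneous paths we have $w\asymp p$, and the last two terms become $\Delta_1+\alpha/\sqrt{pT}$. Lower bounds show that (1.2) is optimal, with the exceptions listed in Section 3.3.

The proof has two main ingredients. The first shows that a spectral gap forces the visits to each state to be spread over many paths. The second is a score for each path that is bounded, monotone in the parameter, and exactly centred despite the random number of visits.

Section 2 sets up the model and the estimators. Section 3 states the results, and Section 4 discusses what remains open. The proofs are collected in Section 5.

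## 2 Model description

Let $\Omega=\{1,\dots,d\}$ with $d\ge2$, and let $P$ be a stochastic matrix on $\Omega$. The *clean data* form an array $(X_{m,t})$, $1\le m\le M$, $0\le t\le T$, with independent rows, where $M,T\ge1$. Row $m$ is an irreducible Markov chain with transition matrix $P_m$, initial distribution $\mu_m$, and stationary distribution $\pi_m$. We write $\|Q\|_\infty=\max_i\|Q_{i,:}\|_1$ and $\delta_m=\|P_m-P\|_\infty$.

For an irreducible $Q$ with stationary distribution $\pi$, we use the spectral gap of Chatterjee (2025),

$$
\gamma(Q)=\min\{\|(I-Q)f\|_\pi:\ \pi f=0,\ \|f\|_\pi=1\},
$$

where $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. Throughout, $p,\gamma\in(0,1]$ and $\Delta_1,\Delta_\infty\ge0$ are any numbers such that

$$
\min_i\frac1M\sum_m\pi_m(i)\ge p,\quad \min_m\gamma(P_m)\ge\gamma,\quad \frac1M\sum_m\delta_m\le\Delta_1,\quad \max_m\delta_m\le\Delta_\infty. \tag{2.1}
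$$

The *observed data* are an unordered collection of paths, obtained from the clean rows by at most $B=\alpha M$ insertions and deletions, where $B$ is an integer. These operations may depend arbitrarily on the clean data. The corruption model of Leskelä and Dreveton has insertions only, with their $M_0,M_1$ equal to our $M,B$.

Fix an integer $k\ge1$. From each observed path, *retain* the first $k$ transitions that start at state $i$, or all of them if there are fewer. Row $i$ of the *capped empirical matrix* $\hat P^{(k)}$ is the empirical distribution of the endpoints of the retained transitions, or the uniform distribution if there are none. Thus $\hat P^{(T)}=\hat P$.

Our second estimator has a further parameter $h>0$. Fix $i$ and $A\subset\Omega$. For a given path, let $Y_1,\dots,Y_n$ indicate whether its retained transitions from $i$ end in $A$. Its *score* at $\theta\in[0,1]$ is the final value $W(\theta)=W_n$ of the recursion

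$$
W_0=0,\qquad W_j=W_{j-1}+g(W_{j-1})(Y_j-\theta),\qquad g(x)=\min\{1,h-|x|\}. \tag{2.2}
$$

The map $(x,z)\mapsto x+g(x)z$ sends $[-h,h]\times[-1,1]$ into $[-h,h]$. It is nondecreasing in both arguments, because $g$ is nonnegative and 1-Lipschitz there. Hence $W$ is continuous, nonincreasing and bounded in absolute value by $h$, with $W(0)\ge0\ge W(1)$.

Let $\hat\theta_{i,A}$ be the smallest zero of the sum of the scores of the observed paths. Row $i$ of the *score estimator* $\check P^{(k,h)}$ is a probability vector $q$ that minimises $\max_A|q(A)-\hat\theta_{i,A}|$. Monotone estimating equations of this kind follow Huber (1964) and Catoni (2012), and the last step is a minimum distance fit as in Yatracos (1985).

## 3 Main results

Section 3.1 treats uncorrupted data, and Section 3.2 adds corruption. Section 3.3 gives lower bounds, and Section 3.4 draws asymptotic consequences.

### 3.1 Nonasymptotic error bounds

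For $0<\varepsilon\le1$, put

$$
d_\varepsilon=3d+\log\frac1\varepsilon,\qquad T_*=1+\gamma T,\qquad \eta_*=\frac1M\sum_mD_2\big(\mu_mP_m^{\lfloor T/2\rfloor}\,\big\|\,\pi_m\big),
$$

where $D_2(\mu\|\pi)=\log\sum_i\mu_i^2/\pi_i$. The factor in (1.2) is

$$
w=\min\Big\{1,\ p+\frac1{T_*}+\frac{\Delta_\infty}{\gamma}\,1\big(\Delta_1>\gamma p/6\big)\Big\}. \tag{3.1}
$$

Its meaning is that capping every path at $wT$ visits per state still leaves of order $pMT$ visits, or more, to each state.

**Theorem 3.1.** *Let $B=0$ and $k=\lceil wT\rceil$. For suitable universal constants $C_1,C_2$, the bound*

$$
\|\hat P^{(k)}-P\|_\infty\le C_1\bigg(\sqrt{\frac{d_\varepsilon}{pMT}}+\min\Big\{\frac{w\Delta_1}{p},\Delta_\infty\Big\}\bigg) \tag{3.2}
$$

*holds with probability at least $1-\varepsilon$ whenever*

$$
pMT_*\ge C_2\big(\log(2d/\varepsilon)+M\eta_*\big). \tag{3.3}
$$

*The same is true with $w$ replaced by $1$, in which case the estimator is $\hat P$.*

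**Remark 3.2.** Leskelä and Dreveton assume aperiodicity and $pMT'\gtrsim\log(4d/\varepsilon)+M\eta$, with $p^2$ in place of $p$ for corrupted data. Here $\eta=\frac1M\sum_mD_2(\mu_m\|\pi_m)$ and $T'=(\gamma_{\rm ps}T)^2/(1+\gamma_{\rm ps}T)$, where $\gamma_{\rm ps}$ is the smallest pseudo-spectral gap of the $P_m$.

By Lemma 5.6 we may take $\gamma=\gamma_{\rm ps}/2$, so that $T'\le2T_*$, and we have $\eta_*\le\eta$. Their condition therefore implies (3.3) up to a constant. Ours can be much weaker: $T_*\ge1$ even when $T'$ is tiny, and $\eta_*$ decays exponentially in $\gamma_{\rm ps}T$. These comparisons concern orders of magnitude, as our numerical constants are larger.

**Example 3.3** (Pooling is suboptimal). Let every row of $P$ be the uniform distribution $u$, and let every row of $Q$ be $(u+e_1)/2$, where $e_1$ is the point mass at state 1. A fraction $f\le1/(12d)$ of stationary chains follow $Q$, and the rest follow $P$. We may take $\gamma=1$, $p=1/(2d)$, $\Delta_1=f$ and $\Delta_\infty=1$. For $T\ge d$ we have $w\le3p$, so the heterogeneity term in (3.2) is at most $3f$.

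As $T\to\infty$, the $Q$-chains supply a fraction at least $fd/4$ of the visits to state 1. Hence $\hat P_{1,1}-P_{1,1}$ converges to a limit of at least $fd/16$. The empirical matrix thus loses a factor of order $d$.

### 3.2 Robust estimation under corrupted rows

Capping already limits the effect of a corrupted path. The score estimator gains a further factor $\sqrt{wT}$.

**Theorem 3.4.** *There are universal constants $c,C_3>0$ such that, under (3.3), each of the following holds with probability at least $1-\varepsilon$.*

*(i) For any $B$, the bound (3.2) holds after adding $C_3w\alpha/p$ to its right side. Again $w$ may be replaced by $1$ throughout.*

*(ii) Let $\alpha\le cp/w$. Set $k=\lceil wT\rceil$, $L_0=pMT/6720$ and $h=12\max\{\sqrt k,k\sqrt{d_\varepsilon/L_0}\}$. Then*

$$
\|\check P^{(k,h)}-P\|_\infty\le C_3\bigg(\sqrt{\frac{d_\varepsilon}{pMT}}+\min\Big\{\frac{w\Delta_1}{p},\Delta_\infty\Big\}+\frac\alpha p\sqrt{\frac wT}\bigg). \tag{3.4}
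$$

The parameters in (2.1) need not be known.

**Theorem 3.5.** *There is an estimator depending only on the observed data, $B$ and $\varepsilon$ for which Theorem 3.4(ii) holds, with other universal constants and with $d_\varepsilon+\log\log(3MT)$ in place of $d_\varepsilon$. For $B=0$ it is computable in polynomial time.*

### 3.3 Minimax lower bounds

Fix $d,M,T,B,\varepsilon$ and the parameters in (2.1). Let $\mathcal R$ be the infimum of those $r$ for which some estimator has error at most $r$ with probability at least $1-\varepsilon$, for all targets and stationary ensembles satisfying (2.1) and all corruptions. In this subsection we assume

$$
d\ge3,\quad p\le\frac1{4d},\quad \gamma\le\frac14,\quad \varepsilon\le\frac1{10},\quad \Delta_1\le\Delta_\infty\le\min\{1,M\Delta_1\}. \tag{3.5}
$$

The exact mean and maximum of the $\delta_m$ always satisfy $\Delta_1\le\Delta_\infty\le M\Delta_1$. Define $w_-$ by (3.1) with the threshold $\gamma p/6$ replaced by $8\gamma p$, and let

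$$
H=\begin{cases}\Delta_1,&\Delta_1\le8\gamma p,\\ \min\{\Delta_1/p,\Delta_\infty\},&\Delta_1>8\gamma p.\end{cases}
$$

**Theorem 3.6.** *For a universal constant $c'>0$,*

$$
\mathcal R\ge c'\min\bigg\{1,\ \sqrt{\frac{d_\varepsilon}{pMT}}+H+\frac\alpha p\sqrt{\frac{w_-}{T}}\bigg\}. \tag{3.6}
$$

*Moreover, $\mathcal R\ge3/8$ if $\alpha\ge48p/w_-$ or if $8pMT_*\le\log(d/(32\varepsilon))$. These bounds remain true if only insertions are allowed and all chains must be aperiodic with pseudo-spectral gap at least $\gamma$.*

Outside the window $\gamma p/6<\Delta_1\le8\gamma p$ we have $w=w_-$. For stationary chains, the sampling term, the corruption term, the tolerable corruption level and condition (3.3) are then all of optimal order. The heterogeneity term is also optimal when $\Delta_1>8\gamma p$. When $\Delta_1\le\gamma p/6$,

$$
\frac{w\Delta_1}{p}\le\Delta_1+\frac{\Delta_1}{pT_*}\le\Delta_1+\frac1{6T}. \tag{3.7}
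$$

In this case (3.4) and (3.6) match if $pT_*\ge1$, or $M\le dT/p$, or $\Delta_\infty\lesssim\Delta_1$. Otherwise they may differ by the additive term in (3.7).

For $pT_*\ge1$, the cost of heterogeneity therefore jumps from $\Delta_1$ to $\min\{\Delta_1/p,\Delta_\infty\}$ as $\Delta_1$ crosses the order $\gamma p$. With a single heterogeneity radius, neither the window nor the additive term matters.

**Corollary 3.7.** *Let $\Delta_1=\Delta_\infty=\Delta$ and $w_0=\min\{1,p+1/T_*+\Delta/\gamma\}$. If $pMT_*\ge C_2\log(2d/\varepsilon)$ and $\alpha\le cp/w_0$, then*

$$
\mathcal R\asymp\min\bigg\{1,\ \sqrt{\frac{d+\log(1/\varepsilon)}{pMT}}+\Delta+\frac\alpha p\sqrt{\frac{w_0}{T}}\bigg\}.
$$

This follows from Theorems 3.4 and 3.6, because here $H=\Delta$ and $w_-\le w\le w_0\le9w_-$.

### 3.4 Consistency in large-scale regimes

Let all parameters vary along a sequence, and write $a\ll b$ when $a/b\to0$. Letting $\varepsilon\to0$ slowly in Theorem 3.4(ii) gives the following.

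**Corollary 3.8.** *The error of the score estimator tends to zero in probability if $\alpha\le cp/w$ and*

$$
pMT\gg d,\qquad pMT_*\gg\log d+M\eta_*,\qquad \min\{w\Delta_1/p,\Delta_\infty\}\ll1,\qquad \alpha\ll p\sqrt{T/w}.
$$

For identical stationary chains with $p\gamma T\gg1$, the conditions on $\alpha$ hold for every sufficiently small constant $\alpha$, whatever the number of states. The bound (1.1) tends to zero only when $\alpha\ll p\le1/d$.

## 4 Conclusions

The robustness attainable from multiple sample paths is governed by the factor $w$, which measures how widely the visits to a rare state are spread over the paths. Capping the transition counts exploits this spread, and a bounded martingale score gives the optimal dependence on the corruption level.

Two questions remain open. We have not determined the exact heterogeneity term for very many short paths, where the gap in (3.7) may matter. Also, the score estimator solves $2^d$ scalar equations and one linear program per row. The capped matrix needs only one pass over the data, but we have not shown that (3.4) can be attained in polynomial time when $B>0$.

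## 5 Proofs

Section 5.1 fixes notation. Section 5.2 controls the capped state and transition counts. Section 5.3 proves the theorems, and Section 5.4 supplies three lemmas on stationary distributions and spectral gaps.

### 5.1 Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants, and $a\wedge b=\min\{a,b\}$. The visit counts of the clean data are

$$
N_{m,i}=\sum_{t=0}^{T-1}1(X_{m,t}=i),\qquad N_i^{(k)}=\sum_m(N_{m,i}\wedge k).
$$

Note that $p\le1/d$. Also $wT\ge T/T_*\ge1/2$, which gives $\lceil wT\rceil\le2wT$.

### 5.2 Concentration of Markov chain ensembles

#### 5.2.1 Capped state frequencies

We combine the time averaging of Chatterjee (2025) with the operator method for Chernoff bounds (Lezaud, 1998).

**Lemma 5.1.** *Consider a stationary irreducible chain with transition matrix $Q$, stationary distribution $\pi$, and $\gamma(Q)\ge\gamma$. Let $N$ count its visits to $i$ at times $0,\dots,n-1$, where $n=\lceil T/2\rceil$. For $\lambda=T_*/T$ and $k\ge1/\lambda$,*

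$$
\mathbb Ee^{-\lambda(N\wedge k)}\le\exp\big(-\lambda(T\pi_i\wedge k)/840\big).
$$

*Proof.* We first show that

$$
\mathbb Ee^{-\lambda N}\le e^{-T_*\pi_i/210}. \tag{5.1}
$$

(i) Suppose $\gamma T\le20$. Then $\lambda N\le21$, so $e^{-\lambda N}\le(1+\lambda N)^{-1}\le1-\lambda N/22$. Since $\mathbb E\lambda N\ge T_*\pi_i/2$, (5.1) follows.

(ii) Suppose $\gamma T>20$. Put $\ell=\lceil4/\gamma\rceil\le5/\gamma$ and $J=\lfloor n/\ell\rfloor\ge\gamma T/20\ge T_*/21$. The matrix $K=\frac1\ell\sum_{s=1}^\ell Q^s$ satisfies $(I-Q)K=(Q-Q^{\ell+1})/\ell$. Hence, whenever $\pi f=0$,

$$
\|Kf\|_\pi\le\frac{2}{\gamma\ell}\|f\|_\pi\le\frac12\|f\|_\pi.
$$

Let $\xi_1,\xi_2,\dots$ be uniform on $\{1,\dots,\ell\}$, independent of each other and of the chain. Sample the chain at the times $\xi_1+\dots+\xi_j-1$, $1\le j\le J$. This gives a stationary chain with transition matrix $K$. Let $N'$ count its visits to $i$.

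The probability that some partial sum of the $\xi_j$ equals $t$ is $\ell^{-1}(1+1/\ell)^{t-1}$ for $1\le t\le\ell$. For $t>\ell$ it is the average of the preceding $\ell$ values. It is therefore always at most $e/\ell\le\lambda$. Thus $\mathbb E(N'\mid X)\le\lambda N$, and Jensen's inequality gives

$$
\mathbb Ee^{-\lambda N}\le\mathbb Ee^{-N'}=\pi(K\Lambda)^J\mathbf 1\le\|K\Lambda\|_\pi^J,
$$

where $\Lambda$ multiplies coordinate $i$ by $e^{-1}$ and fixes the others.

For any $f$, let $u=\Lambda f$ have mean $\bar u$ and variance $v$ under $\pi$. Then

$$
\|Ku\|_\pi^2\le\bar u^2+\frac v4,\qquad \|f\|_\pi^2=\bar u^2+v+(e^2-1)\pi_iu_i^2,\qquad \pi_i\bar u^2\le2\pi_iu_i^2+2v.
$$

Consequently $(1+\pi_i/4)\|Ku\|_\pi^2\le\bar u^2+\frac12\pi_iu_i^2+\frac{13}{16}v\le\|f\|_\pi^2$. So $\|K\Lambda\|_\pi\le(1+\pi_i/4)^{-1/2}\le e^{-\pi_i/10}$, which proves (5.1).

(iii) Let $z=\lambda(T\pi_i\wedge k)/210$. The minimum of two numbers in $[0,1]$ is at least their product, so

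$$
1-\mathbb Ee^{-\lambda(N\wedge k)}\ge(1-e^{-\lambda k})(1-\mathbb Ee^{-\lambda N})\ge(1-e^{-\max\{1,z\}})(1-e^{-z}).
$$

For $z\le2$ the right side is at least $(1-e^{-1})(1-e^{-2})z/2\ge z/4$. For $z>2$ it is at least $1-2e^{-z}$. In both cases it is at least $1-e^{-z/4}$. ∎

**Proposition 5.2.** *If $k\ge wT$ and (3.3) holds with $C_2=13440$, then $\min_iN_i^{(k)}\ge L_0=pMT/6720$ with probability at least $1-\varepsilon/2$.*

*Proof.* Let $S_i\le N_i^{(k)}$ be the capped count computed from the times $\lfloor T/2\rfloor,\dots,T-1$ alone. Lemma 5.8 gives $\sum_m(T\pi_m(i)\wedge k)\ge pMT/4$. For stationary rows, independence and Lemma 5.1 yield $\mathbb Ee^{-\lambda S_i}\le e^{-2\lambda L_0}$. Hence $\mathbb P(S_i<L_0)\le e^{-pMT_*/6720}$.

For general initial distributions we change measure, as do Paulin (2015) and Leskelä and Dreveton (2026). The density of the second halves of the rows with respect to their stationary law has second moment $e^{M\eta_*}$. By the Cauchy–Schwarz inequality,

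$$
\mathbb P(S_i<L_0)\le\exp(M\eta_*/2-pMT_*/13440)\le\frac{\varepsilon}{2d}.
$$

A union bound over $i$ completes the proof. ∎

#### 5.2.2 Capped transition frequencies

Fix $i$ and $A$. Write $n_m=N_{m,i}\wedge k$, $n=\sum_mn_m=N_i^{(k)}$ and $\theta_m=P_m(i,A)$. Let $Y_{m,1},\dots,Y_{m,n_m}$ be the indicators in (2.2) for clean row $m$. We use $4d2^de^{-d_\varepsilon}\le\varepsilon/2$ in the union bounds below.

**Lemma 5.3.** *Let $Z_m=\sum_{j\le n_m}a_{m,j}(Y_{m,j}-\theta_m)$, where $a_{m,j}\in[0,1]$ is a function of $Y_{m,1},\dots,Y_{m,j-1}$. Then $\mathbb E\exp(\lambda Z_m-\lambda^2n_m/8)\le1$ for all real $\lambda$.*

*Proof.* Reveal row $m$ one step at a time. The past determines whether the next transition is a retained transition from $i$, and it determines the weight. For a retained transition, the indicator is conditionally Bernoulli with mean $\theta_m$. By Hoeffding's lemma, the exponential computed from the transitions revealed so far is a supermartingale. ∎

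**Proposition 5.4.** *Fix $k\ge1$ and $L>0$, and put $\beta=\min\{32kM\Delta_1/L,\Delta_\infty\}$. With probability at least $1-\varepsilon/2$, every state with $N_i^{(k)}\ge L$ satisfies*

$$
\|\hat P^{(k)}_{i,:}-P_{i,:}\|_1\le\sqrt{2d_\varepsilon/L}+2Bk/L+\beta.
$$

*Proof.* Apply Lemma 5.3 with unit weights and $\lambda=\sqrt{8d_\varepsilon/L}$. By independence and Markov's inequality, $\sum_mZ_m\le\lambda n/8+d_\varepsilon/\lambda$ except with probability $e^{-d_\varepsilon}$. When $n\ge L$, this gives $\sum_mZ_m/n\le\sqrt{d_\varepsilon/(2L)}$.

Take a union bound over $i$ and $A$. Row $i$ of the estimator computed from the clean data is then within $\sqrt{2d_\varepsilon/L}$ of $\sum_m(n_m/n)P_m(i,\cdot)$ in $\ell_1$. This mixture is within $\sum_mn_m\delta_m/n\le\beta$ of $P_{i,:}$. Finally, corruption moves the vector of retained counts by at most $Bk$ in $\ell_1$, and hence its normalisation by at most $2Bk/n$. ∎

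#### 5.2.3 Martingale scores

The next result needs no mixing assumption.

**Proposition 5.5.** *Let $k,L,\beta$ be as in Proposition 5.4, with $L\ge32Bk$, and let $h=12\max\{\sqrt k,k\sqrt{d_\varepsilon/L}\}$. With probability at least $1-\varepsilon/2$, every state with $N_i^{(k)}\ge L$ satisfies*

$$
\|\check P^{(k,h)}_{i,:}-P_{i,:}\|_1\le12\sqrt{d_\varepsilon/L}+384B\sqrt k/L+8\beta. \tag{5.2}
$$

*Proof.* Fix $i$ and $A$, and define

$$
\rho=\max\Big\{3\sqrt{d_\varepsilon/L},\ \frac{8Bh}{L},\ \beta\wedge\frac h{4k}\Big\},\qquad \theta=P(i,A)-\beta-\rho.
$$

The assumptions give $\rho\le h/(4k)$. We show that, outside an event of probability at most $2e^{-d_\varepsilon}$, $n\ge L$ implies $\hat\theta_{i,A}\ge\theta$. We may assume $\theta\ge0$. By monotonicity, it suffices to show that the total observed score at $\theta$ is positive.

(i) *Rows with large fluctuations.* Let $V_{m,j}=\sum_{l\le j}(Y_{m,l}-\theta_m)$. Call row $m$ *erratic* if $|V_{m,j}|\ge h/2$ for some $j\le n_m$, and let $M_e$ be the number of erratic rows. Let $\tilde V_m$ be the value of the walk at the first such $j$, or at $n_m$ if there is none.

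Lemma 5.3 applies to $\tilde V_m$. Averaging over $\pm\lambda$ and using independence, we get

$$
\mathbb E\prod_m\cosh(\lambda\tilde V_m)e^{-\lambda^2n_m/8}\le1.
$$

Choose $\lambda=h/(4k)$, so that $\lambda h/2\ge18$. Since $\log\cosh y\ge y/2$ for $y\ge2$, Markov's inequality shows that, except with probability $e^{-d_\varepsilon}$,

$$
M_e\frac{h^2}{16k}\le\frac{h^2n}{128k^2}+d_\varepsilon.
$$

When $n\ge L$, this implies

$$
kM_e\le n/8+L/9\le n/4. \tag{5.3}
$$

(ii) *Rows with large deviations from $P$.* Let $\mathcal J=\{m:\delta_m>\beta\}$, a deterministic set. If it is nonempty, then $\beta=32kM\Delta_1/L>0$. So in all cases $k|\mathcal J|\le L/32$ and $k\sum_{m\in\mathcal J}\delta_m\le\beta L/32$. Therefore

$$
\sum_{m\in\mathcal J}(k\delta_m\wedge h)\le\frac L{32}\Big(\beta\wedge\frac hk\Big)\le\frac{\rho L}{8}. \tag{5.4}
$$

(iii) *The total score.* For a fixed $\vartheta\in[0,1]$, the score of clean row $m$ decomposes as

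$$
W^{(m)}(\vartheta)=Z_m(\vartheta)+(\theta_m-\vartheta)G_m(\vartheta).
$$

Here $Z_m(\vartheta)$ has the form in Lemma 5.3 with the weights $g(W_{j-1})$, and $G_m(\vartheta)\in[0,n_m]$ is the sum of these weights.

For $m\notin\mathcal J$ we have $0\le\theta\le\theta_m-\rho$. Put $Z_m=Z_m(\theta_m-\rho)$. By monotonicity,

$$
W^{(m)}(\theta)\ge Z_m+\rho\,G_m(\theta_m-\rho).
$$

If this row is not erratic, then $|V_{m,j}+j\rho|\le3h/4\le h-1$ for all $j\le n_m$. By induction, the recursion at $\theta_m-\rho$ equals $V_{m,j}+j\rho$ and all its weights equal one. Hence $G_m(\theta_m-\rho)=n_m$.

For $m\in\mathcal J$, put $Z_m=Z_m(\theta)$ if $k\delta_m\le h$, and $Z_m=0$ otherwise. Since $\theta_m-\theta\ge-\delta_m$ and scores are at least $-h$, we have $W^{(m)}(\theta)\ge Z_m-(k\delta_m\wedge h)$.

Lemma 5.3 with $\lambda=-\rho$ shows that, except with probability $e^{-d_\varepsilon}$,

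$$
\sum_mZ_m\ge-\rho n/8-d_\varepsilon/\rho\ge-\rho n/8-\rho L/9.
$$

Combining this with (5.3) and (5.4), we obtain for $n\ge L$

$$
\sum_mW^{(m)}(\theta)\ge\rho\big(n-k|\mathcal J|-kM_e\big)-\frac{\rho n}8-\frac{\rho L}9-\frac{\rho L}8\ge\frac{\rho L}3.
$$

Corruption changes this sum by at most $Bh\le\rho L/8$. The total observed score is therefore positive.

(iv) *Conclusion.* Replacing $(Y_j,\theta)$ by $(1-Y_j,1-\theta)$ changes the sign of the score. The same argument thus gives $\hat\theta_{i,A}\le P(i,A)+\beta+\rho$, outside another event of probability at most $2e^{-d_\varepsilon}$.

After a union bound, $|\hat\theta_{i,A}-P(i,A)|\le\beta+\rho$ for all $A$ and all $i$ with $N_i^{(k)}\ge L$. Since $P_{i,:}$ is a candidate in the minimum distance fit, the fitted row has $\ell_1$ error at most $4(\beta+\rho)$. Finally, $L\ge32Bk$ gives $8Bh/L\le\max\{96B\sqrt k/L,3\sqrt{d_\varepsilon/L}\}$, and (5.2) follows. ∎

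### 5.3 Proofs of main results

**Proof of Theorems 3.1 and 3.4.** Take $L=L_0$ and $k=\lceil wT\rceil\le2wT$. By Proposition 5.2, all states satisfy $N_i^{(k)}\ge L$ with probability at least $1-\varepsilon/2$. Moreover,

$$
\frac{kM\Delta_1}{L}\lesssim\frac{w\Delta_1}p,\qquad\frac{Bk}L\lesssim\frac{w\alpha}p,\qquad\frac{B\sqrt k}L\lesssim\frac\alpha p\sqrt{\frac wT}.
$$

Proposition 5.4 now gives Theorems 3.1 and 3.4(i). The choice $k=T$ gives the versions with $w$ replaced by 1. If $\alpha\le cp/w$ with $c=1/(64\cdot6720)$, then $L\ge32Bk$, and Proposition 5.5 gives Theorem 3.4(ii). ∎

**Proof of Theorem 3.5.** We use the selection method of Goldenshluger and Lepski (2011). Consider the pairs $\kappa=(k,L)=(2^a,2^b)$ with integers $a,b\ge0$, $k\le2T$ and $L\ge32Bk$. Apply Proposition 5.5 to each pair at level $\varepsilon_\kappa=\varepsilon/(4(a+1)^2(b+1)^2)$. With probability at least $1-\varepsilon$, all these conclusions hold together with that of Proposition 5.2 for $k=\lceil wT\rceil$. We work on this event.

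Fix $i$. Call $\kappa$ *admissible* if the observed data contain at least $2L$ retained transitions from $i$. There are finitely many admissible pairs, and each has $N_i^{(k)}\ge2L-Bk\ge L$. The corresponding row estimate $x_\kappa$ thus has error at most $v_\kappa+b_\kappa$. Here $v_\kappa$ is the sum of the first two terms in (5.2), which is known, and $b_\kappa$ is the third.

Write $\sigma\preceq\kappa$ if the ratio $k/L$ of $\sigma$ is at most that of $\kappa$. In that case $b_\sigma\le b_\kappa$. With all indices admissible, define

$$
s_\kappa=v_\kappa+\max_{\sigma\preceq\kappa}\big(\|x_\kappa-x_\sigma\|_1-v_\sigma\big)_+.
$$

The estimator outputs $x_{\hat\kappa}$ for a minimiser $\hat\kappa$ of $s_\kappa$, or a uniform row if no pair is admissible. We have $s_\kappa\le2(v_\kappa+b_\kappa)$. Any two pairs are comparable, so $\|x_\sigma-x_\kappa\|_1\le s_\sigma+s_\kappa$. Hence, for every admissible $\kappa$,

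$$
\|x_{\hat\kappa}-P_{i,:}\|_1\le2s_\kappa+v_\kappa+b_\kappa\le5(v_\kappa+b_\kappa).
$$

Choose powers of two $k\in[\lceil wT\rceil,2\lceil wT\rceil)$ and $L\in(L_0/6,L_0/3]$. For large $C_2$ and small $c$ we have $L\ge1$ and $L\ge32Bk$. The observed count is at least $L_0-Bk\ge2L$, so this pair is admissible. It has $d_{\varepsilon_\kappa}\lesssim d_\varepsilon+\log\log(3MT)$, which proves the bound.

For $B=0$, Proposition 5.4 allows us to take $x_\kappa=\hat P^{(k)}_{i,:}$ instead. The procedure then runs in polynomial time. ∎

**Proof of Theorem 3.6.** Steps (i) and (v) adapt the rare-row and covering arguments of Wolfer and Kontorovich (2021). In steps (iii) and (iv) we use the two-point method: if two instances have targets at distance $r$ and data laws within total variation distance $3/4<1-2\varepsilon$, then $\mathcal R\ge r/2$.

(i) *Sampling error.* Let $s=\lfloor(d-1)/2\rfloor\ge d/4$ and $\zeta=\min\{\frac12,\frac1{20}\sqrt{d_\varepsilon/(pMT)}\}$. Let $\nu$ give mass $p$ to state $d$ and equal masses, each at least $1/d$, to the other states. For $\sigma\in\{\pm1\}^s$, define $v_\sigma(2l-1)=-v_\sigma(2l)=\sigma_l\zeta/d$ for $l\le s$, and $v_\sigma=0$ elsewhere. Let $Q_0$ have all rows equal to $\nu$, and obtain $Q_\sigma$ by adding $v_\sigma$ to its last row. We use these matrices for both the target and all chains.

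The stationary distribution of $Q_\sigma$ is $\nu Q_\sigma=\nu+pv_\sigma$, whose entries are at least $p$. Every row of $Q_\sigma$ dominates $\nu/2$. So does every row of $Q_\sigma^*Q_\sigma$, where the star denotes time reversal, and hence the second eigenvalue of this product is at most $1/2$. Both kinds of spectral gap are therefore at least $1-2^{-1/2}>1/4$.

A stationary path can be generated by starting from $\nu$ at time $-1$. The chain is then at state $d$ with probability $p$ at every time. The $\chi^2$-divergence of $\nu+v_\sigma$ from $\nu$ is at most $\zeta^2$. By the chain rule, the data laws satisfy

$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le pM(T+1)\zeta^2\le d_\varepsilon/200.
$$

By Hoeffding's inequality, a maximal subset of $\{\pm1\}^s$ with pairwise Hamming distances above $s/4$ has size $N\ge e^{s/8}$. The corresponding matrices and $Q_0$ are pairwise at distance at least $\zeta/4$.

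Suppose $\mathcal R<\zeta/8$. Then some estimator has disjoint success events for these matrices. For some $\sigma$, its success event has $\mathbb P_\sigma$-probability at least $1-\varepsilon$ and $\mathbb P_0$-probability at most $\varepsilon/N$. Data processing gives

$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\ge(1-\varepsilon)\log\frac N\varepsilon-\log2\ge\frac12\log\frac N\varepsilon\ge\frac{d_\varepsilon}{192},
$$

a contradiction. Hence $\mathcal R\ge\zeta/8$.

(ii) *A family of chains.* Let $1\le s<d/2$, $0<a\le1/(2s)$ and $\theta\in[0,1]^s$. Let $\pi^a$ give mass $a/2$ to each of the first $2s$ states, and equal masses to the others. The latter masses are at least $1/(2d)\ge p$. Let $R_\theta$ be block diagonal, with the block

$$
\frac12\begin{pmatrix}1+\theta_l&1-\theta_l\\1-\theta_l&1+\theta_l\end{pmatrix}
$$

on the pair $\{2l-1,2l\}$ and the identity on the other states. Define

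$$
Q(a,\theta)=\gamma\mathbf 1\pi^a+(1-\gamma)R_\theta.
$$

This positive matrix preserves $\pi^a$ and contracts centred functions in $L^2(\pi^a)$ by the factor $1-\gamma$. Both of its gaps are thus at least $\gamma$.

In steps (iii) and (iv) we take $s=1$, so that

$$
\|Q(a,\theta)-Q(a,0)\|_\infty=(1-\gamma)\theta,\qquad\|Q(a,\theta)-Q(a',\theta)\|_\infty=2\gamma|a-a'|.
$$

Put $a_0=\min\{p,1/(8M(T+1))\}$, and call a row *idle* if it follows $Q(a_0,\theta)$. The probability of a path that avoids $\{1,2\}$ does not depend on $\theta$. Idle rows under two values of $\theta$ can therefore be coupled so that they all agree with probability at least $7/8$.

(iii) *Heterogeneity.* An ensemble of $Q(2p,0)$-chains satisfies (2.1) for both targets $Q(2p,0)$ and $Q(2p,\Delta_1)$. Hence $\mathcal R\ge3\Delta_1/8$.

Now let $\Delta_1>8\gamma p$, and set

$$
f=\max\{4p,\Delta_1/\Delta_\infty\}\in[1/M,1],\quad J=\lceil fM\rceil\le2fM,\quad a=\frac{2pM}J\le\frac12,\quad\theta_1=\frac{\Delta_1}{4f}.
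$$

For $\theta\in\{0,\theta_1\}$, take the target $Q(a_0,\theta)$. Let $J$ rows follow $Q(a,0)$, and let the others be idle. States 1 and 2 have averaged stationary mass at least $Ja/(2M)=p$. The maximum deviation is at most $2\gamma a+\theta_1\le\Delta_\infty/2+\Delta_\infty/4$. The mean deviation is at most $4\gamma p+2f\theta_1\le\Delta_1$. So (2.1) holds.

The two data laws are within total variation distance $1/8$. Hence $\mathcal R\ge3\theta_1/8\gtrsim\min\{\Delta_1/p,\Delta_\infty\}$.

(iv) *Corruption.* Assume $B\ge1$. We compare the parameter values $0$ and $\theta$ in an ensemble where $J$ *active* rows follow $Q(a,\theta)$ and the others are idle.

If $\Delta_1\le8\gamma p$, take $a=2p$, $J=M$ and the target $Q(a,\theta)$. Otherwise take $a=\min\{1/2,\Delta_\infty/(4\gamma)\}\ge2p$, $J=\lceil2pM/a\rceil$ and the target $Q(a_0,\theta)$. In the second case the deviations are at most $2\gamma a\le\Delta_\infty/2$, and their mean is at most $4\gamma p+\Delta_\infty/(2M)\le\Delta_1$. In both cases (2.1) holds, and $b=\max\{a,1/T_*\}$ satisfies $b\ge w_-/6$.

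An active row visits $\{1,2\}$ with a probability $v\le\min\{1,aT_*\}=a/b$ that does not depend on $\theta$. Its laws under $\theta$ and $0$ agree outside this event. The first two rows of $Q(a,\theta)$ have $\chi^2$-divergence at most $\theta^2$ from those of $Q(a,0)$, so the path laws have Kullback–Leibler divergence at most $aT\theta^2$. Pinsker's inequality, applied conditionally on a visit, bounds their total variation distance by

$$
t=\min\{v,\theta\sqrt{vaT}\}\le a\min\{1/b,\theta\sqrt{T/b}\}.
$$

Take $\theta=1$ if $\alpha\ge8p/b$, and $\theta=\min\{1,\frac\alpha{8p}\sqrt{b/T}\}$ otherwise. Couple the two ensembles maximally, row by row. If $J=1$, at most $B$ active rows differ. If $J\ge2$, then $Ja\le4pM$, so $Jt\le B/2$, and at most $B$ active rows differ with probability at least $1/2$. Including the idle rows, at most $B$ rows differ with probability at least $3/8$.

Under either hypothesis, let the adversary sample the other ensemble from its conditional law in this coupling. If at most $B$ rows differ, the adversary inserts the other ensemble's versions of them. The two observed collections then coincide with probability at least $3/8$. Hence $\mathcal R\ge3\theta/8$.

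This gives the corruption term in (3.6), and also the claim for $\alpha\ge48p/w_-$. Taking the largest of the bounds in (i), (iii) and (iv) proves (3.6).

(v) *Sample size.* Suppose $8pMT_*\le\log(d/(32\varepsilon))$. Let $s=\lfloor(d-1)/2\rfloor$, draw $\theta$ uniformly from $\{0,1\}^s$, and use $Q(2p,\theta)$ for the target and all chains. Each chain draws a fresh state from $\pi^{2p}$ at time zero, and with probability $\gamma$ at every later step. It can enter a pair only through such a draw. By Markov's inequality, the total number $n$ of draws is at most $2MT_*$ with probability at least $1/2$.

Given such an $n$, the number $U$ of unvisited pairs has mean

$$
\mu=s(1-2p)^n\ge\tfrac d4e^{-8pMT_*}\ge8\varepsilon.
$$

Its second moment is at most $\mu+\mu^2$, because $1-4p\le(1-2p)^2$. So $\mathbb P(U>0\mid n)\ge\mu/(1+\mu)>4\varepsilon$, and some pair is unvisited with probability above $2\varepsilon$.

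Given the data, the coordinate $\theta_l$ of the first unvisited pair is uniform on $\{0,1\}$. Its two values give rows at distance $1-\gamma\ge3/4$. Every estimator therefore has error at least $3/8$ with probability above $\varepsilon$, for some $\theta$. ∎

### 5.4 Auxiliary technical results

#### 5.4.1 Spectral gaps

Let $r_j$ be the norm of $Q^j$ on the centred functions in $L^2(\pi)$. The pseudo-spectral gap of Paulin (2015) is $\gamma_{\rm ps}(Q)=\max_{j\ge1}(1-r_j^2)/j$. The following facts are known; see Huang and Li (2025) for the first.

**Lemma 5.6.** *For an irreducible $Q$, we have $\gamma(Q)\ge\gamma_{\rm ps}(Q)/2$ and*

$$
D_2(\mu Q^t\|\pi)\le\min\big\{D_2(\mu\|\pi),\ e^{1-t\gamma_{\rm ps}(Q)}\chi^2(\mu\|\pi)\big\}.
$$

*Proof.* For a centred unit vector $f$,

$$
j\|(I-Q)f\|_\pi\ge\|(I-Q^j)f\|_\pi\ge1-r_j\ge(1-r_j^2)/2.
$$

This proves the first claim. Next, $D_2=\log(1+\chi^2)$ and $\chi^2(\mu Q^t\|\pi)\le r_t^2\chi^2(\mu\|\pi)$, with $r_t\le1$. For a maximising $j$ we have $j\gamma_{\rm ps}(Q)\le1$, so $r_t^2\le(1-j\gamma_{\rm ps}(Q))^{\lfloor t/j\rfloor}\le e^{1-t\gamma_{\rm ps}(Q)}$. ∎

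#### 5.4.2 Stationary distributions

The next lemma combines the hitting time perturbation bound of Cho and Meyer (2000) with Kemeny's constant (Kemeny and Snell, 1960). It needs no lower bound on the entries of $\pi$. This matters because (2.1) gives none for the individual $\pi_m$.

**Lemma 5.7.** *Let $Q,Q'$ be irreducible, with stationary distributions $\pi,\pi'$, and let $\gamma(Q)\ge\gamma$. Then*

$$
|\pi_i'-\pi_i|\le\frac{1+d\pi_i}{2\gamma}\|Q'-Q\|_\infty.
$$

*Proof.* Let $f_j(x)$ be the mean hitting time of $j$ from $x$ under $Q$, with $f_j(j)=0$. The function $(I-Q)f_j$ equals one away from $j$ and has mean zero under $\pi$. Thus $(I-Q)f_j=\mathbf 1-1_{\{j\}}/\pi_j$, and

$$
\sqrt{\pi_j}\,\pi f_j\le\|f_j-\pi f_j\|_\pi\le\frac1\gamma\|(I-Q)f_j\|_\pi\le\frac1{\gamma\sqrt{\pi_j}}.
$$

So $\pi f_j\le1/(\gamma\pi_j)$. The function $\sum_j\pi_jf_j$ is annihilated by $I-Q$. It is therefore constant, with value $\sum_j\pi_j\,\pi f_j\le d/\gamma$. Averaging the triangle inequality $f_i(x)\le f_j(x)+f_i(j)$ over $j\sim\pi$ gives $\max f_i\le(d+1/\pi_i)/\gamma$. Finally,

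$$
|1-\pi_i'/\pi_i|=|\pi'(I-Q)f_i|=|\pi'(Q'-Q)f_i|\le\tfrac12\|Q'-Q\|_\infty\max f_i.
$$

Multiplying by $\pi_i$ proves the claim. ∎

**Lemma 5.8.** *Under (2.1), every state satisfies $\frac1M\sum_m(\pi_m(i)\wedge w)\ge p/4$.*

*Proof.* Since $p\le1/d$, Lemma 5.7 shows that

$$
\pi_l(i)\le p\quad\Longrightarrow\quad\pi_m(i)\le\pi_l(i)+\frac{\delta_m+\delta_l}{\gamma}\quad\text{for all }m. \tag{5.5}
$$

Suppose $\Delta_1\le\gamma p/6$. At least half of the rows $l$ have $\delta_l\le2\Delta_1$. If one of them had $\pi_l(i)<p/2$, averaging (5.5) would give $\frac1M\sum_m\pi_m(i)<p/2+3\Delta_1/\gamma\le p$, contradicting (2.1). So these rows all have $\pi_l(i)\ge p/2$, and the claim follows from $w\ge p$.

Suppose $\Delta_1>\gamma p/6$. If $\pi_m(i)\ge p$ for all $m$, there is nothing to prove. Otherwise (5.5) gives $\pi_m(i)\le\min\{1,p+2\Delta_\infty/\gamma\}\le2w$ for all $m$. Then $\pi_m(i)\wedge w\ge\pi_m(i)/2$, and the claim follows from (2.1). ∎
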